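\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Ham}{\mathcal H}
\begin{document}

\title{\textbf{Capacity and cost of liquidation under square root execution risk and exponential utility}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor with constant absolute risk aversion $A$ must sell $Y$ shares before a deadline, without going short, in an Almgren--Chriss market with temporary impact $\kappa$. Orders are filled with a Brownian error that is not perfectly correlated with the price noise. Its variance per scheduled share is $a(s)$, where $s$ is the time left. Fatone and Mariani studied the case $a(s)=\phi_0^2s$ for a risk neutral investor. We ask how large a position the risk averse investor can liquidate completely at finite certainty equivalent cost. If $a(s)/(s\ln(1/s))$ tends to $\ell\in[0,\infty]$ as $s\to0$, the cost is finite below and infinite above the capacity $Y^*=\ln 2/(2A\kappa\ell)$. If instead a residual position $y$ is charged $\lambda y^2$, the cost divided by $\lambda$ tends to $(Y-Y^*)_+^2$ as $\lambda\to\infty$. In the model of Fatone and Mariani $Y^*=\infty$, but the cost of a large position has exact order $\exp(4A\kappa\phi_0^2Y)$. If $a$ is bounded away from zero and the price has no drift, then above an explicit penalty it is optimal not to trade at all.
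\vskip0.3cm
\noindent{\bf Keywords:} liquidation problem, execution risk, exponential utility, risk sensitive control, terminal state constraint\\
{\bf AMS Subject Classifications:} 93E20, 91G80, 60H10\\
{\bf JEL Codes:} C61, G11
\end{abstract}

\section{Introduction}

In the liquidation problem of Almgren and Chriss (2000) an investor weighs the price impact of selling quickly against the price risk of selling slowly. Schied et al.\ (2010) proved that for exponential utility the optimal strategy is deterministic. With linear impact, every position can then be sold by the deadline, the certainty equivalent cost is quadratic in the position, and risk aversion moves sales towards the beginning of the liquidation interval.

These conclusions assume that the quantity executed equals the quantity scheduled. Cheng et al.\ (2017) removed this assumption by adding to the position a Brownian term whose size is constant or linear in the trading rate. Bulthuis et al.\ (2017) extended their model to limit orders, and Carmona and Leal (2021) found statistical evidence of a Brownian component in actual inventories. Fatone and Mariani (2020; see also Mariani and Fatone, 2022) proposed the noise coefficient $\phi_0\sqrt{(T-t)v}$, where $v$ is the scheduled rate and $T$ is the deadline. They maximize expected revenue, obtain a quadratic value function, and enforce complete liquidation by sending a terminal penalty to infinity.

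The closest work on risk aversion is that of Cheng et al.\ (2019). They use an entropic risk adjustment with noise of constant size, and their value function is again quadratic. Vaes and Hauser (2022) show in discrete time that exogenous uncertainty about the volume gives a risk averse investor a reason to trade late. In neither model does the investor control the size of the noise. Gu\'eant et al.\ (2012) combine exponential utility with Poisson fills, under which the position never increases. Bayraktar and Ludkovski (2014) meet a maximal liquidable position in the fluid limit of an exponential order book. There it comes from a bound on the trading rate and is proportional to $T$.

We ask whether an investor who dislikes square root execution risk can still complete the liquidation, and at what cost. To identify the role of the factor $T-t$, we take the noise coefficient $\sqrt{a(T-t)v}$, with $a$ positive, continuous and bounded. The investor has exponential utility with risk aversion $A$, and $\kappa$ is the temporary impact. We exclude short positions, impose a standard uniform integrability condition, and assume that fill noise and price noise are not perfectly correlated. The trading rate is not bounded. We prove the following results.
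\begin{enumerate}
\item Suppose that $a(s)/(s\ln(1/s))\to\ell\in[0,\infty]$ as $s\to0$. Complete liquidation of $Y$ shares has finite cost if $Y<Y^*$ and infinite cost if $Y>Y^*$, where
\[
Y^*=\frac{\ln2}{2A\kappa\ell}.
\]
This capacity does not depend on $T$. Under a terminal penalty $\lambda y^2(T)$ the cost is $\lambda(Y-Y^*)_+^2+o(\lambda)$ as $\lambda\to\infty$ (Proposition 3.4).
\item The profile $a(s)=\phi_0^2s$ of Fatone and Mariani escapes a finite capacity by one logarithm. Its cost has exact order $\exp(4A\kappa\phi_0^2Y)$ as $Y\to\infty$. This order is attained by a strategy that is idle until the time left is of order $\exp(-2A\kappa\phi_0^2Y)$ (Proposition 3.5).
\item If $a$ is bounded away from zero and the price has no drift, never trading is optimal once $\lambda$ exceeds an explicit value (Proposition 4.1). If $a(s)=\phi_0^2s^\alpha$ with $\alpha>1$, the cost of complete liquidation has exact order $Y^{(2\alpha-1)/(\alpha-1)}$ as $Y\to\infty$ (Proposition 4.2).
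\end{enumerate}
To our knowledge these effects have not been observed before.

The constants have a simple heuristic explanation. The exponential criterion is dominated by scenarios with poor fills. In those scenarios the position falls at speed at most about $1/(2A\kappa a(s))$, however large the scheduled rate. Trading also adds variance to the position, and the penalty makes this unprofitable when $A\lambda a^2(s)$ is large. Finally, when the time left is much less than $1/\lambda$, price impact costs more than the penalty. For nearly linear $a$, the useful times are therefore roughly $1/\lambda<s<1/\sqrt\lambda$. The integral of the speed over this window is $Y^*$ when $a(s)=\ell s\ln(1/s)$, and it is $(\ln\lambda)/(4A\kappa\phi_0^2)$ when $a(s)=\phi_0^2s$.

The proofs use the logarithmic transformation of risk sensitive control (Fleming and Soner, 2006) and the martingale optimality principle in the form of Hu et al.\ (2005). The problem is not linear quadratic, and the work consists in constructing matching subsolutions and supersolutions.

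Section 2 sets up the problem and Section 3 proves the first two results. Section 4 treats profiles bounded away from zero and power profiles. Section 5 concludes.

\section{The model}

Fix $T,Y>0$ and a filtered probability space satisfying the usual conditions. It carries Wiener processes $W,Z,B$ with $d\langle W,Z\rangle=\rho\,dt$, $|\rho|<1$, and $\langle B,W\rangle=\langle B,Z\rangle=0$. We write $s=T-t$ for the time left. Let $a:(0,T]\to(0,\infty)$ be continuous and bounded, with supremum $\|a\|$. Given a scheduled selling rate $v\ge0$, the position satisfies
\begin{equation}\label{state}
dy(t)=-v(t)\,dt+\phi(t)\,dW(t),\qquad \phi(t)=\sqrt{a(T-t)v(t)},\qquad y(0)=Y.
\end{equation}
The market price $S^0$ and the execution price $S$ are
\[
S^0(t)=S^0_0+\mu t+\gamma(y(t)-Y)+\psi B(t),\qquad S(t)=S^0(t)+\kappa(H(t)-v(t)),
\]
where $H(t)=\eta\int_0^t\phi\,dZ$, $\mu\in\mathbb R$, $\kappa,\psi>0$ and $\gamma,\eta\ge0$. The dynamics of Fatone and Mariani (2020) correspond to $a(s)=\phi_0^2s$ and $\eta=\chi_0/\phi_0$.

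Let $P=S^0+\kappa H$ be the execution price at zero rate. For a penalty $\lambda>\gamma/2$ the revenue is
\[
R=-\int_0^T(S(t)-S^0_0)\,dy(t)+(P(T)-S^0_0)y(T)-\lambda y^2(T).
\]
We value the residual position at $P(T)$, whereas Fatone and Mariani use $S^0(T)$. The two conventions agree when $y(T)=0$.

Let $A>0$ be the risk aversion, and put
\[
c=A\kappa,\qquad b=A\Big(\frac\gamma2+\kappa\rho\eta\Big),\qquad \Lambda=A\Big(\lambda-\frac\gamma2\Big),\qquad D=\frac1{1-\rho^2}.
\]
Integration by parts gives $R=\int_0^Ty\,dP+\langle P,y\rangle(T)+\kappa\int_0^Tv\,dy-\lambda y^2(T)$. Since $2y\,dy=d(y^2)-\phi^2dt$, it follows that
\[
-AR=\frac{A\gamma}2Y^2+K(T)+\Lambda y^2(T),
\]
where $K(0)=0$ and
\begin{equation}\label{K}
dK=(cv^2-bav-A\mu y)\,dt-cv\phi\,dW-c\eta y\phi\,dZ-A\psi y\,dB .
\end{equation}

A progressively measurable rate $v\ge0$ is \emph{admissible} if $\int_0^Tv^3dt<\infty$ and $y\ge0$ almost surely, and if the family $e^{K(\tau)}$, indexed by the stopping times $\tau\le T$, is uniformly integrable. The last requirement is the usual one for exponential utility (Hu et al., 2005) and serves to exclude doubling strategies. It holds whenever $v$ and $y$ are bounded. Let $\mathcal A$ be the set of admissible rates and define
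\begin{align*}
J_\lambda(Y)&=\inf_{v\in\mathcal A}\ \ln\E\big[e^{K(T)+\Lambda y^2(T)}\big],\\
J_\infty(Y)&=\inf\big\{\ln\E\big[e^{K(T)}\big]:\ v\in\mathcal A,\ y(T)=0\text{ a.s.}\big\},
\end{align*}
with $\inf\emptyset=+\infty$. The least certainty equivalent loss $A^{-1}\ln\E[e^{-AR}]$ equals $\gamma Y^2/2+J_\lambda(Y)/A$, and likewise under complete liquidation. We therefore call $J_\lambda$ and $J_\infty$ the costs. Clearly $J_\lambda\le J_\infty$.

\section{The solution}

Let $U(s,y)$ be a test function; subscripts $s$ and $y$ denote derivatives. By (\ref{state}), (\ref{K}) and It\^o's formula, the drift of the process $\exp\big(K(t)+U(T-t,y(t))\big)$ is the process itself multiplied by
\begin{equation}\label{drift}
\Ham^vU+g(y)-U_s .
\end{equation}
Here $g(y)=\frac12A^2\psi^2y^2-A\mu y$ and
\begin{equation}\label{ham}
\Ham^vU=v\Big[x+\frac a2\big(x^2+2\rho xu+u^2+U_{yy}-2b\big)\Big],\qquad x=cv-U_y,\quad u=c\eta y .
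\end{equation}
We first estimate $\Ham^v$ from both sides.

\medskip
\noindent\textbf{Proposition 3.1}\\
Let $s\in(0,T]$ and $y\ge0$.

(i) Put $p=U_y+a(b-U_{yy}/2)$ and $\delta=\min\{1+2au,D\}-a^2(U_{yy}-2b)$. For every $v\ge0$,
\begin{equation}\label{lowH}
\Ham^vU\ge-\frac{p_+^2}{4c}\qquad\text{and}\qquad \Ham^vU\ge-\frac{p_+\delta_+}{2ca}.
\end{equation}

(ii) Let $\bar a\ge a$ and put $\mathcal E=2\bar au+\bar a^2(u^2+2|b|+|U_{yy}|)$. Suppose that
\begin{equation}\label{trade}
\bar aU_y>1\qquad\text{and}\qquad -2c\bar a^2U_s\le(\bar aU_y-1)(1-\mathcal E).
\end{equation}
Then the rate
\begin{equation}\label{rate}
\hat v=\frac1c\Big(U_y-\frac1{\bar a}\Big)
\end{equation}
is positive and satisfies $\Ham^{\hat v}U\le U_s$.

\smallskip
\noindent\textit{Proof.} (i) Since $x^2+2\rho xu+u^2\ge0$, the square bracket in (\ref{ham}) is at least $cv-p$. This gives the first inequality. It also shows that the bracket can be negative only if $v<p/c$. The bracket multiplied by $2a$ equals
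\[
(1+ax+\rho au)^2-\big(1+2\rho au-(1-\rho^2)a^2u^2\big)+a^2(U_{yy}-2b).
\]
The middle parenthesis is at most $1+2au$ and at most $D$. So the bracket is at least $-\delta/(2a)$, and the second inequality follows.

(ii) For $v=\hat v$ we have $x=-1/\bar a$, and the bracket is at most
\[
-\frac1{\bar a}+\frac{\bar a}2\Big(\frac1{\bar a^2}+\frac{2u}{\bar a}+u^2+|U_{yy}|+2|b|\Big)=-\frac{1-\mathcal E}{2\bar a}.
\]
Multiply by $\hat v$ and use (\ref{trade}). \hfill$\square$

\medskip
The next proposition gives all our lower bounds on the cost of complete liquidation. The interval $[s_0,s_1]$ is the window described in the Introduction.

\medskip
\noindent\textbf{Proposition 3.2}\\
Let $0<s_0\le s_1\le T$ and
\[
\bar q=\frac{e^{-2\eta s_1}}{1/\Lambda+s_0/c},\qquad \bar n=e^{\eta s_1}\int_{s_0}^{s_1}\frac{ds}{2ca(s)} .
\]
If $\bar q\ge4|b|$ and $\bar q\,a^2(s)\ge2D$ for all $s\in[s_1,T]$, then
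\[
J_\lambda(Y)\ge\bar q\,(Y-\bar n)_+^2-C_0T,\qquad C_0=\frac{\mu^2}{2\psi^2}+\frac{b^2\|a\|^2}{4c}.
\]

\noindent\textit{Proof.} Define continuous functions $q,n$ on $[0,T]$ by $q(0)=\Lambda$, $n(0)=0$ and
\[
(q',n')=\begin{cases}(-q^2/c,\ 0),&0<s<s_0,\\ \big(-2\eta q,\ \eta n+1/(2ca)\big),&s_0<s<s_1,\\ (0,\ 0),&s_1<s<T.\end{cases}
\]
Then $\bar q\le q\le\Lambda$ and $0\le n\le\bar n$. Admissibility controls only $e^K$, so we use a bounded approximation of the test function $q(s)(y-n(s))_+^2$. Let
\[
f(\xi)=\xi_+^2\quad(\xi\le1),\qquad f(\xi)=2-(2-\xi)_+^2\quad(\xi\ge1).
\]
This function has a Lipschitz derivative and satisfies $f(\xi)\le\xi^2$. For $0<\varepsilon\le(\ln2)/T$ and $N>Y$, put $Q(s)=e^{-\varepsilon s}q(s)\ge\bar q/2$ and
\begin{equation}\label{trunc}
U(s,y)=Q(s)N^2f(w/N),\qquad w=y-n(s).
\end{equation}
By the It\^o--Tanaka and occupation time formulas, (\ref{drift}) applies to $U$ whatever values are assigned to $f''$ at $0,1,2$. We use the left limits. We claim that for $N$ large
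\begin{equation}\label{claim}
U_s\le\Ham^vU+\frac{b^2\|a\|^2}{4c}\qquad\text{for all }v,y\ge0\text{ and }s\ne s_0,s_1 .
\end{equation}

\emph{Case $w\le0$.} All derivatives of $U$ vanish, so $p=ab$. The first inequality in (\ref{lowH}) gives (\ref{claim}).

\emph{Case $0<w\le N$.} Here $U_s=Q'w^2-2Qwn'$ and $U_{yy}=2Q$. Since $Q\ge2|b|$, we have $p\le2Qw$ and $U_{yy}-2b\ge Q$. If $s<s_0$, then $Q'\le-Q^2/c$, and so
\[
U_s\le-Q^2w^2/c\le-p_+^2/(4c).
\]
If $s_0<s<s_1$, then $Q'\le-2\eta Q$ and $\delta\le1+2ac\eta(w+n)$, and so
\[
\frac{p_+\delta_+}{2ca}\le2Qwn'+2\eta Qw^2\le-U_s .
\]
If $s>s_1$, then $\delta\le D-a^2Q\le0$ and $U_s\le0$. In each of the three ranges (\ref{lowH}) gives $U_s\le\Ham^vU$.

\emph{Case $w>N$.} Here $f\ge1$, $0\le f'\le2$ and $|f''|\le2$. Hence $U_s\le Q'N^2$, $p\le2QN+O(1)$ and $\delta_+=O(1)$, uniformly in $s$, $y$ and $N$. For $s<s_0$ we obtain
\[
U_s\le-Q^2N^2/c-\varepsilon QN^2,\qquad \Ham^vU\ge-Q^2N^2/c-O(N).
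\]
For $s>s_0$ we obtain $U_s\le-\varepsilon QN^2$ and $\Ham^vU\ge-O(N)$, because $a$ has a positive minimum on $[s_0,T]$. So (\ref{claim}) holds for large $N$.

Since $g\ge-\mu^2/(2\psi^2)$, the process $\exp\big(K(t)+U(T-t,y(t))+C_0t\big)$ is a local submartingale for every $v\in\mathcal A$. It is a true submartingale, because $U$ is bounded and the family $e^{K(\tau)}$ is uniformly integrable. As $U(0,y)\le\Lambda y^2$,
\[
J_\lambda(Y)+C_0T\ge U(T,Y)\ge e^{-\varepsilon T}\bar q\,(Y-\bar n)_+^2 .
\]
Let $\varepsilon\to0$. \hfill$\square$

\medskip
For the upper bounds we alternate between trading at the rate (\ref{rate}) and waiting. When bad fills have pushed the position up too far, the investor pauses until the time left has been halved.

\medskip
\noindent\textbf{Proposition 3.3}\\
Let $\bar y>Y$ and $\bar g=\max_{[0,\bar y]}g$. Let $h:[0,\bar y)\to[2/T,\infty)$ be smooth and increasing, with $h(y)\to\infty$ as $y\to\bar y$. Put
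\[
r(s,y)=s\,h(y),\qquad \mathcal O=\{(s,y):\ s>0,\ 0\le y<\bar y,\ r(s,y)\le2\}.
\]
Let $\bar a\ge a$ be continuous on $(0,2/h(0)]$. Let $V\ge0$ be a smooth function on $\mathcal O$ such that
\begin{itemize}
\item[(a)] $V$ satisfies (\ref{trade}) on $\mathcal O$;
\item[(b)] $V_s\ge0$ where $1\le r\le2$;
\item[(c)] $\underline V(\varepsilon):=\inf\{V(s,y):(s,y)\in\mathcal O,\ s\le\varepsilon\}\to\infty$ as $\varepsilon\to0$.
\end{itemize}
Then there is an admissible rate that vanishes until time $t_0=T-1/h(Y)$, keeps $y$ below $\bar y$, completes the liquidation strictly before $T$ almost surely, and satisfies
\[
\ln\E\big[e^{K(T)}\big]\le\bar V:=V\big(1/h(Y),Y\big)+\bar gT .
\]

\noindent\textit{Proof.} Wait until $t_0$, when $r=1$. Then trade at the feedback rate (\ref{rate}), computed from $V$, until $y=0$ or $r=2$. In the first case stop for good. In the second case wait until $r=1$, resume trading, and repeat.

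On the compact set $\mathcal O\cap\{s\ge\varepsilon\}$ the feedback rate is bounded, bounded away from zero, and Lipschitz in $y$. So (\ref{state}) has a unique strong solution in each trading phase. Each pause halves $s$, so only finitely many phases begin before $T-\varepsilon$. The strategy is thus defined on $[0,T)$, and $v$ is bounded on each interval $[0,T-\varepsilon]$.

Let $\tau_0$ be the first time at which $y=0$, with $\tau_0=T$ if this does not happen before $T$. Let $X(t)=V(T-t,y(t))$ between $t_0$ and $\tau_0$, and keep $X$ constant before $t_0$ and after $\tau_0$. By (\ref{drift}), Proposition 3.1(ii) and (b), the process $\exp(K(t)+X(t)-\bar gt)$ is a positive local supermartingale on $[0,T)$. Hence
\begin{equation}\label{super}
\E\big[e^{K(\tau)+X(\tau)}\big]\le e^{\bar V}
\end{equation}
for every $\varepsilon>0$ and every stopping time $\tau\le T-\varepsilon$.

Up to time $T-\varepsilon$ the stochastic integrals in (\ref{K}) are martingales. Therefore $\E[K(T-\varepsilon)]\ge-C$, where $C=T\big(b^2\|a\|^2/(4c)+A|\mu|\bar y\big)$. Jensen's inequality and (\ref{super}) give $\E[X(T-\varepsilon)]\le\bar V+C$. For small $\varepsilon$ it follows that
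\[
\mathbb P(\tau_0>T-\varepsilon)\le(\bar V+C)/\underline V(\varepsilon).
\]
By (c), $\tau_0<T$ almost surely. In particular $v$ has bounded paths. Since $K$ and $X$ are constant after $\tau_0$, Fatou's lemma extends (\ref{super}) to all stopping times $\tau\le T$. Taking $\tau=T$ and using $X\ge0$ gives the bound on the cost.

It remains to check uniform integrability. On $\{\tau\wedge\tau_0\le T-\varepsilon\}$ the variable $e^{K(\tau)}$ is dominated by $\sup_{t\le T-\varepsilon}e^{K(t)}$, which is integrable. On the complement $X(\tau)\ge\underline V(\varepsilon)$. By (\ref{super}), the complement contributes at most $e^{\bar V-\underline V(\varepsilon)}$ to $\E[e^{K(\tau)}]$. This tends to zero with $\varepsilon$, uniformly in $\tau$. \hfill$\square$

\medskip
We can now determine the capacity.

\medskip
\noindent\textbf{Proposition 3.4}\\
Assume that the limit
\[
\ell=\lim_{s\to0}\frac{a(s)}{s\ln(1/s)}
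\]
exists in $[0,\infty]$, and put $Y^*=\ln2/(2A\kappa\ell)\in[0,\infty]$. Then:
\begin{itemize}
\item[(i)] $J_\infty(Y)<\infty$ if $Y<Y^*$;
\item[(ii)] $J_\infty(Y)=\infty$ if $Y>Y^*$;
\item[(iii)] $\displaystyle\lim_{\lambda\to\infty}\frac{J_\lambda(Y)}{A\lambda}=(Y-Y^*)_+^2$ for every $Y>0$.
\end{itemize}

\noindent\textit{Proof.} \emph{Step 1: proof of (i).} Since $2c\ell Y<\ln2$, we can choose $\ell'>\ell$, $\beta>2c\ell'$, $\bar y>Y$ and $m>0$ such that
\begin{equation}\label{room}
e^{\beta\bar y}+2/m<2 .
\end{equation}
Write $L=\ln(1/s)$. We apply Proposition 3.3 with
\[
\bar a=\ell'sL,\qquad h(y)=M(\bar y-y)^{-m},\qquad V=\exp\big(Le^{\beta y}\big)(1+r)^4,
\]
where $M\ge2$ is large. As $M\to\infty$, $s$ tends to zero uniformly on $\mathcal O$. So for large $M$ we have $h\ge2/T$, $\bar a\ge a$ and $V\ge1/s$, and (c) holds. Next,
\[
\frac{sV_s}V=-e^{\beta y}+\frac{4r}{1+r},\qquad \frac{V_y}V\ge\beta Le^{\beta y}.
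\]
The first formula gives (b), because $e^{\beta y}<2$. Together they give
\begin{equation}\label{slack}
\bar aV_y\ge\ell'\beta L^2,\qquad -2c\bar a^2V_s\le2c\ell'^2sL^2e^{\beta y}V\le\frac{2c\ell'}\beta\,\bar aV_y .
\end{equation}
On $\mathcal O$ we have $(\bar y-y)^{-1}\le s^{-1/m}$. Hence $r_y=O(s^{-1/m})$ and $r_{yy}=O(s^{-2/m})$, and therefore
\[
|V_{yy}|=O\big(s^{-e^{\beta\bar y}-2/m}\big),
\]
with constants independent of $M$. By (\ref{room}), $\mathcal E\to0$ uniformly on $\mathcal O$ as $M\to\infty$. Since $2c\ell'/\beta<1$ and $\bar aV_y\to\infty$ uniformly, (\ref{slack}) implies (a) for large $M$.

\emph{Step 2: the lower bound in (iii), and (ii).} Note that $\Lambda/(A\lambda)\to1$. Fix $\theta>0$ and put $s_0=\theta c/\Lambda$. If $\ell=0$, Proposition 3.2 with $s_1=T$ gives $J_\lambda\ge-C_0T$ for large $\lambda$, which is all we need.

If $\ell>0$, fix $\ell'\in(0,\ell)$ and put $s_1=\sqrt{s_0}$. As $\lambda\to\infty$,
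\[
\bar q=(1+o(1))\frac\Lambda{1+\theta},\qquad
\bar n\le\frac{e^{\eta s_1}}{2c\ell'}\int_{s_0}^{\sqrt{s_0}}\frac{ds}{s\ln(1/s)}=(1+o(1))\frac{\ln2}{2c\ell'} .
\]
For large $\lambda$ we have $\min_{[s_1,T]}a\ge\ell's_1\ln(1/s_1)$. Since $\Lambda s_1^2=\theta c$, it follows that $\bar q\min_{[s_1,T]}a^2\to\infty$. So Proposition 3.2 applies, and
\[
\liminf_{\lambda\to\infty}\frac{J_\lambda(Y)}\Lambda\ge\frac1{1+\theta}\Big(Y-\frac{\ln2}{2c\ell'}\Big)_+^2 .
\]
Let $\theta\to0$ and $\ell'\to\ell$. Assertion (ii) follows from $J_\infty\ge J_\lambda$.

\emph{Step 3: the upper bound in (iii).} If $Y<Y^*$, use (i). If $Y^*=0$, use the rate $v\equiv0$, whose cost is $\Lambda Y^2+Tg(Y)$.

Suppose now that $0<Y^*\le Y$. Fix $\ell<\ell'<\ell''$, $\nu\in(1/2,1)$ and $\varepsilon>0$. On the window $\Lambda^{-1}\le s\le\Lambda^{-\nu}$ put
\[
\bar a=\ell's\ln(1/s),\qquad n(s)=\frac1{2c\ell''}\ln\frac{\ln\Lambda}{\ln(1/s)} .
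\]
The function $n$ increases from $0$ to $n_1=\ln(1/\nu)/(2c\ell'')<Y^*$, and $n_1$ does not depend on $\lambda$. Let $\bar y=Y+1$. Choose a smooth function $F$ on $[-n_1,\bar y]$ such that
\[
F'>0,\qquad F(w)\ge w_+^2,\qquad F(Y-n_1)\le(Y-n_1)^2+\varepsilon,\qquad F(\bar y-n_1)\ge\bar y^2,
\]
and put $V=\Lambda F(y-n(s))$. Uniformly for $s$ in the window and $y\in[0,\bar y]$, as $\lambda\to\infty$,
\[
\bar aV_y\ge\ell'(\ln\Lambda)\min F'\to\infty,\qquad \mathcal E\to0,\qquad -2c\bar a^2V_s=\frac{\ell'}{\ell''}\,\bar aV_y .
\]
The middle assertion holds because $\nu>1/2$ gives $\Lambda\bar a^2\to0$. Thus $\bar a\ge a$ and (\ref{trade}) hold for large $\lambda$.

Wait until $s=\Lambda^{-\nu}$. Trade at the rate (\ref{rate}) until $s=\Lambda^{-1}$ or $y\in\{0,\bar y\}$, and do not trade afterwards. Both $v$ and $y$ are bounded, so this rate is admissible. In each of the three ways in which trading can end, we have $V\ge\Lambda y^2$ at that moment. Let $X(t)=V(T-t,y(t))$ during trading, and keep $X$ constant before and after. Then $\exp(K(t)+X(t)-\bar gt)$ is a supermartingale, where $\bar g=\max_{[0,\bar y]}g$. Hence
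\[
J_\lambda(Y)\le\Lambda\big((Y-n_1)^2+\varepsilon\big)+\bar gT .
\]
Divide by $\Lambda$ and let $\lambda\to\infty$. Then let $\varepsilon\to0$, $\nu\to1/2$ and $\ell''\to\ell$, so that $n_1\to Y^*$. \hfill$\square$

\medskip
The capacity depends only on the behaviour of $a$ at the deadline. A longer horizon does not increase it, and neither does a period of small positive execution risk earlier in the day. For $a(s)=\phi_0^2s$ we have $\ell=0$, so every position can be liquidated. The next proposition shows how expensive this is.

\medskip
\noindent\textbf{Proposition 3.5}\\
Let $a(s)=\phi_0^2s$ with $\phi_0>0$, and put $k=2A\kappa\phi_0^2$. There is $Y_0$, depending on the parameters of the model, such that
\begin{equation}\label{expo}
\frac{1-\rho^2}{500}\,e^{2kY}\le J_\infty(Y)\le10^5\,e^{2kY}\qquad\text{for all }Y\ge Y_0 .
\end{equation}
The upper bound is achieved by a strategy that does not trade until the time left is $e^{-kY}/(8000\,k\phi_0^2)$.

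\smallskip
\noindent\textit{Proof.} All asymptotic notation refers to $Y\to\infty$.

\emph{Lower bound.} In Proposition 3.2 take
\[
s_0=\frac{8D}{c\phi_0^4}\,e^{2-2kY},\qquad s_1=s_0e^{kY-1},\qquad \Lambda=\frac c{s_0}.
\]
Then $s_1=O(e^{-kY})$, $\bar q=ce^{-2\eta s_1}/(2s_0)$ and $a^2(s_1)=8Ds_0/c$. So $\bar q\to\infty$ and $\bar q\,a^2(s_1)\to4D$. As $a$ is increasing, the hypotheses hold for large $Y$. Moreover
\[
\bar n=e^{\eta s_1}\,\frac{\ln(s_1/s_0)}k=Y-\frac1k+o(1).
\]
Using $k^2=4c^2\phi_0^4$, we obtain
\[
J_\infty(Y)\ge(1+o(1))\frac c{2s_0k^2}=(1+o(1))\frac{e^{2kY}}{64e^2D}.
\]
This gives the lower bound, since $64e^2<500$.

\emph{Upper bound.} Take $\bar a=a$ and use the variables $z=ky$ and $\sigma=k\phi_0^2s$. Condition (\ref{trade}) for a function $V$ becomes
\begin{equation}\label{scaled}
\sigma V_z>1,\qquad -\sigma^2V_\sigma\le(\sigma V_z-1)(1-\mathcal E),
\end{equation}
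where $\mathcal E=\sigma^2|V_{zz}|+2au+a^2(u^2+2|b|)$. In Proposition 3.3 choose $\bar y$, $h$ and $V$ through
\[
\bar z=k\bar y=kY+\ln2,\qquad d=1-e^{z-\bar z},\qquad r=\frac{1000\,e^{\bar z}\sigma}{d^2},\qquad V=\frac{(2e^z-1)(1+r)^2}\sigma .
\]
For large $Y$ we have $h\ge2/T$. Since $V\ge1/\sigma$, (c) holds. Also
\[
-\frac{\sigma V_\sigma}V=1-\frac{2r}{1+r}.
\]
This gives (b), and it gives $-\sigma^2V_\sigma\le\sigma V(1-r/2)$ on $\mathcal O$. Since $r$ increases with $z$,
\[
\sigma V_z-1\ge2e^z(1+r)^2-1\ge\sigma V>0 .
\]
To prove (\ref{scaled}) it is therefore enough to show that $\mathcal E\le r/2$ on $\mathcal O$.

On $\mathcal O$ we have $0<d<1$ and
\[
r_z=\frac{2r(1-d)}d\le\frac4d,\qquad r_{zz}=r\,\frac{4(1-d)^2+2(1-d)}{d^2}\le\frac{12}{d^2}.
\]
So $\Gamma=(1+r)^2$ satisfies $\Gamma\le9$, $0\le\Gamma_z\le24/d$ and $0\le\Gamma_{zz}\le104/d^2$. Hence
\[
\sigma^2|V_{zz}|\le2\sigma e^z(\Gamma+2\Gamma_z+\Gamma_{zz})\le\frac{322\,e^{\bar z}\sigma}{d^2}=0.322\,r .
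\]
Since $u\le c\eta\bar y$ and $ka=\sigma\le re^{-\bar z}$, the remaining terms of $\mathcal E$ are at most $O(Y^2e^{-kY})\,r$. Thus $\mathcal E\le r/2$ for large $Y$, and (a) holds.

Trading starts when $r=1$ and $d=1/2$, that is, when $1/\sigma=8000\,e^{kY}$. At that point $V\le64000\,e^{2kY}$. As $\bar g=O(Y^2)$, Proposition 3.3 gives the upper bound. \hfill$\square$

\medskip
The exponent in (\ref{expo}) involves only risk aversion, temporary impact and execution risk. The horizon, the drift, the market volatility and the permanent impact affect (\ref{expo}) only through $Y_0$. Holding the whole position until almost the deadline costs $O(Y^2)$ in market risk, which is negligible beside the cost of execution risk.

\section{Case studies}

We first consider execution risk that does not vanish at the deadline. Then $\ell=\infty$, and Proposition 3.4 shows that $J_\lambda(Y)\sim A\lambda Y^2$. To leading order this is the cost of doing nothing. When $\mu=0$ the statement becomes exact at a finite penalty.

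\medskip
\noindent\textbf{Proposition 4.1}\\
Let $\mu=0$ and $a\ge a_0>0$. If
\begin{equation}\label{freeze}
2A(\lambda-\gamma-\kappa\rho\eta)\,a_0^2>\frac1{1-\rho^2},
\end{equation}
then $v\equiv0$ is optimal for every $Y$, and $J_\lambda(Y)=(\Lambda+A^2\psi^2T/2)Y^2$. The threshold is sharp when $a\equiv a_0$ and $\eta=\rho=0$: in that case, if $2A(\lambda-\gamma)a_0^2<1$ and $Y>1/(2\Lambda a_0)$, then $v\equiv0$ is not optimal.

\smallskip
\noindent\textit{Proof.} Let $q(s)=\Lambda+A^2\psi^2s/2$, so that $g(y)=q'y^2$. The rate $v\equiv0$ costs $q(T)Y^2$. Condition (\ref{freeze}) reads $2a_0^2(\Lambda-b)>D$. Take $\varepsilon>0$ so small that $2a_0^2(e^{-\varepsilon T}\Lambda-b)\ge D$. Define $U$ by (\ref{trunc}) with this $q$, with $n\equiv0$, and with the convention $f''(0)=2$. Since $f(\xi)\le\xi^2$, we have $U_s\le g-\varepsilon U$ everywhere.

For $0\le y\le N$ we have $\delta\le0$, and so $\Ham^vU\ge0$. For $y>N$ we have $\Ham^vU\ge-O(N)$, as in the proof of Proposition 3.2, while $\varepsilon U\ge\varepsilon e^{-\varepsilon T}\Lambda N^2$. Thus (\ref{drift}) is nonnegative for large $N$, and $e^{K+U}$ is a submartingale for every admissible rate. This gives $J_\lambda(Y)\ge e^{-\varepsilon T}q(T)Y^2$. Letting $\varepsilon\to0$ proves the first assertion.

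For the second assertion take $U=q(s)y^2$, so that (\ref{drift}) reduces to $\Ham^vU$. For the constant rate $v=(2\Lambda Y-1/a_0)/c>0$, the bracket in (\ref{ham}) at $(s,y)=(0,Y)$ equals
\[
-\frac{1-2a_0^2(\Lambda-b)}{2a_0}<0 .
\]
It remains negative for $s\le\varepsilon$ and $|y-Y|\le\varepsilon$ if $\varepsilon$ is small. Use this rate from time $T-\varepsilon$ until $y$ leaves $(Y-\varepsilon,Y+\varepsilon)$ or the deadline arrives, and the rate zero at all other times. By (\ref{drift}), the resulting cost is strictly less than $q(T)Y^2$. \hfill$\square$

\medskip
A penalty that is meant to force the sale can therefore stop it altogether, even though the investor is risk averse and the position carries market risk.

Our second case is the family $a(s)=\phi_0^2s^\alpha$ with $\alpha\ge0$. For $\alpha<1$ we have $\ell=\infty$, so no positive position can be liquidated at finite cost. For $\alpha=1$ the cost is exponential. For $\alpha>1$ it is polynomial.

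\medskip
\noindent\textbf{Proposition 4.2}\\
Let $a(s)=\phi_0^2s^\alpha$ with $\alpha>1$, and put $\omega=(2\alpha-1)/(\alpha-1)$. Then $J_\infty(Y)/Y^\omega$ stays between two positive constants for all large $Y$.

\smallskip
\noindent\textit{Proof.} Let $k=2c\phi_0^2$. For the lower bound, apply Proposition 3.2 with $s_1=T$ and $\Lambda=c/s_0$, where $s_0$ is defined by
\[
\frac{e^{\eta T}s_0^{1-\alpha}}{k(\alpha-1)}=\frac Y2 .
\]
Then $\bar n\le Y/2$, and $\bar q$ is a constant multiple of $Y^{1/(\alpha-1)}$. The hypotheses hold for large $Y$, and the resulting bound has order $Y^{2+1/(\alpha-1)}=Y^\omega$.

For the upper bound, apply Proposition 3.3 with $\bar a=a$, $\bar y=2Y$, $d=1-y/\bar y$ and
\[
h=\frac{Y^{1/(\alpha-1)}}{d^2},\qquad V=\Theta\,(y+\theta s^{1-\alpha})^\omega(1+r)^{4\alpha},\qquad \theta=\frac1{4k(\alpha-1)} .
\]
Here $\Theta$ is defined by $\phi_0^2\Theta\omega\theta^{\omega-1}=2$. Condition (c) is clear. Condition (b) follows from
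\[
sV_s/V\ge-(2\alpha-1)+4\alpha r/(1+r).
\]
Since $(\alpha-1)(\omega-1)=\alpha$ and $r$ increases in both variables,
\[
aV_y\ge2,\qquad -2ca^2V_s\le k\theta(\alpha-1)\,aV_y=aV_y/4 .
\]
So (a) holds as soon as $\mathcal E\le1/2$.

On $\mathcal O$ we have $s\le s/d^2\le2Y^{-1/(\alpha-1)}$. Hence $y+\theta s^{1-\alpha}$ is comparable to $s^{1-\alpha}$ and is at least a constant multiple of $Y$. It follows that $V=O(s^{1-2\alpha})$ and $|V_{yy}|=O\big(V/(Yd)^2\big)$. Therefore
\[
a^2|V_{yy}|=O\big(s/(Yd)^2\big)\to0,\qquad au=O(s^\alpha Y)\to0,
\]
and $\mathcal E\to0$ uniformly on $\mathcal O$. Finally, $V(1/h(Y),Y)=O(Y^\omega)$ and $\bar g=O(Y^2)$, while $\omega>2$. \hfill$\square$

\section{Conclusions}

For an investor with exponential utility, the feasibility of complete liquidation under square root execution risk depends on how fast that risk vanishes at the deadline. The critical profile is $\ell s\ln(1/s)$, and its capacity is $\ln2/(2A\kappa\ell)$. Among power profiles, the linear one of Fatone and Mariani (2020) separates infinite cost from polynomial cost, and its own cost has exact order $\exp(4A\kappa\phi_0^2Y)$.

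We have not decided whether $J_\infty(Y^*)$ is finite, nor whether $e^{-2kY}J_\infty(Y)$ converges in Proposition 3.5. Outside Proposition 4.1 we do not claim that an optimal strategy exists. Finally, exponential utility gives great weight to rare bad fills, so these results test the tails of the diffusion model of execution risk as well as its variance.

\end{document}
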